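# ITERATIVE SCHEMES FOR ZEROS OF ACCRETIVE OPERATORS IN BANACH SPACES WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $A$ be an accretive operator which has a zero and satisfies the range condition on a closed convex set. We prove that Mann's type iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ converges weakly to a zero of $A$ in every uniformly convex Banach space, provided that $\sum(1-\alpha_n)=\infty$ and $\liminf r_n>0$. Fréchet differentiability, Opial's condition and the Kadec–Klee property of the dual are not needed. The same argument proves the nonlinear ergodic theorem for nonexpansive mappings with a fixed point in every uniformly convex space. For Halpern's type iteration, an example shows that uniform convexity cannot replace smoothness.

## 1. INTRODUCTION

Let $A$ be an accretive operator in a real Banach space $E$, with resolvents $J_r=(I+rA)^{-1}$. The basic method for finding a zero of $A$ is the proximal point iteration
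$$x_{n+1}=J_{r_n}x_n,\quad n=0,1,2,\dots; \tag{1.1}$$
see Rockafellar [18] for Hilbert spaces, and Bruck and Reich [5] and Reich [17] for Banach spaces. Kamimura and Takahashi [11] combined it with the iterations of Halpern [8] and Mann [13]. Starting from $x_0=x$, they considered
$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n \tag{1.2}$$
and
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n. \tag{1.3}$$
Assuming $A^{-1}0\neq\emptyset$ and the range condition (2.3) below, they proved one main theorem for each scheme. By [11, Theorem 1], (1.2) converges strongly to $z=\lim_{t\to\infty}J_tx$ if this limit exists, the norm is uniformly Gâteaux differentiable, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. By [11, Theorem 7], (1.3) converges weakly if $\limsup\alpha_n<1$, $\liminf r_n>0$, and $E$ is a uniformly convex space which has a Fréchet differentiable norm or satisfies Opial's condition.

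The last alternative goes back to Reich [17] and Opial [16]. It serves to exclude two different weak cluster points. Fréchet differentiability is also assumed in Reich's theorem on Mann's iteration [17], and in the extensions of Baillon's ergodic theorem [2] by Bruck [3] and Reich [17]. García Falset, Kaczor, Kuczumow and Reich [6] showed that in such weak convergence theorems it can be weakened to the Kadec–Klee property of $E^*$; see also Kaczor [9]. This is the closest earlier work known to us, and it leaves open whether uniform convexity alone is enough.

Our main result, Theorem 7, shows that it is. It also weakens $\limsup\alpha_n<1$ to the necessary condition $\sum(1-\alpha_n)=\infty$ and admits summable errors. The same method removes the smoothness assumption from Reich's theorem (Corollary 9) and from the ergodic theorem (Theorem 10).

The earlier proofs use Reich's observation that $\|tx_n+(1-t)u-q\|$ converges when $u$ and $q$ are fixed points. We allow $u$ to be an average of much later iterates, which is only approximately fixed. The new step is to use this to replace the terms of such an average, one at a time, by a prescribed weak cluster point. The tools are borrowed: Bruck's inequality [4], Maurey's treatment of approximate fixed points along ultrafilters [14], iterated limits as in Krivine and Maurey [12], and Kakutani's proof of the Banach–Saks property [10].

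The scheme (1.2) behaves differently. Aoyama and Toyoda [1] relaxed $r_n\to\infty$ to $\inf r_n>0$ in uniformly convex spaces, keeping uniform Gâteaux differentiability. In Section 3 we extend [11, Theorem 1] to an error bound valid in any Banach space. We then show that the error can be positive in a three-dimensional uniformly convex space.

## 2. PRELIMINARIES

We write $\mathbb N=\{0,1,2,\dots\}$. The fixed point set of a mapping $T$ is $F(T)$, and the closed convex hull of a set $B$ is $\overline{\mathrm{co}}\,B$. The modulus of convexity $\delta$ of $E$ is nondecreasing and satisfies
$$\Big\|\frac{a+b}{2}\Big\|\le\rho\Big(1-\delta\Big(\frac\varepsilon\rho\Big)\Big)\quad\text{if } \|a\|,\|b\|\le\rho \text{ and } \|a-b\|\ge\varepsilon>0. \tag{2.1}$$
Uniform convexity means that $\delta>0$ on $(0,2]$, and it implies reflexivity. For $v\in E$, put
$$\sigma(v)=\lim_{t\downarrow0}\ \sup_{\|u\|=1}\frac{\|u+tv\|+\|u-tv\|-2}{t}.$$
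The limit exists because the quotient is nondecreasing in $t$. If the norm is uniformly Gâteaux differentiable, then $\sigma(v)=0$ for every $v$.

An operator $A\subset E\times E$ is accretive if
$$\|y-y'\|\le\|y-y'+r(a-a')\|\quad\text{for } a\in Ay,\ a'\in Ay',\ r>0. \tag{2.2}$$
It is $m$-accretive if moreover $R(I+rA)=E$ for all $r>0$. In statements involving $A$ and $C$, we assume that $A$ is accretive and that $C$ is a nonempty closed convex set with
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA). \tag{2.3}$$
Then $J_r$ is a nonexpansive mapping of $C$ into itself and $F(J_r)=A^{-1}0$. The element $A_rx=(x-J_rx)/r$ belongs to $AJ_rx$, and $\|y-J_ry\|\le r\|a\|$ whenever $a\in Ay$.

Let $\mathcal U$ be an ultrafilter on a set $\Lambda$. Every bounded real family indexed by $\Lambda$ has a limit along $\mathcal U$. Every bounded family $\{w_i\}$ in a reflexive space has a weak limit along $\mathcal U$, and this limit lies in $\overline{\mathrm{co}}\{w_i:i\in B\}$ for each $B\in\mathcal U$. We denote by $\mathcal U^l$ the product ultrafilter on $\Lambda^l$. The limit along $\mathcal U^l$ is the iterated limit
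$$\lim_{i_1,\mathcal U}\lim_{i_2,\mathcal U}\cdots\lim_{i_l,\mathcal U},$$
in which the limit in $i_l$ is taken first. For $l=0$ the index set is a single point.

## 3. HALPERN'S TYPE ITERATIVE SCHEME

The following estimate contains [11, Theorem 1] and shows that only smoothness in the direction $x-z$ matters there. As in [11], we compare the iterates with $J_tx$.

**Theorem 1.** *Let $E$ be a Banach space. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. Define $\{x_n\}$ by (1.2) with $x_0=x\in C$. If $J_tx\to z\in A^{-1}0$ as $t\to\infty$, then*
$$\limsup_{n\to\infty}\|x_n-z\|\le\sigma(x-z).$$

*Proof.* Put $v=x-z$, $y_n=J_{r_n}x_n$ and $u_n=y_n-z$. By induction, $\|u_n\|\le\|x_n-z\|\le\|v\|$. Hence $A_{r_n}x_n\to0$. For $\theta,t>0$, (2.2) with $r=\theta t$ gives
$$\|y_n-J_tx\|\le\|y_n-J_tx-\theta(x-J_tx)\|+\theta t\|A_{r_n}x_n\|.$$
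Letting first $n\to\infty$ and then $t\to\infty$, we obtain
$$\limsup_{n\to\infty}\big(\|u_n\|-\|u_n-\theta v\|\big)\le0. \tag{3.1}$$

Fix $\varepsilon>0$ and put $c=\sigma(v)+2\varepsilon$. By the definition of $\sigma$ and homogeneity, there is $\theta>0$ such that
$$\|u+\theta v\|+\|u-\theta v\|-2\|u\|\le\theta(\sigma(v)+\varepsilon)\quad\text{whenever }\|u\|\ge\varepsilon.$$
Let $n$ be large. If $\|u_n\|\ge\varepsilon$, this and (3.1) give $\|u_n+\theta v\|\le\|u_n\|+\theta c$. By convexity, we may replace $\theta$ here by the smaller number $\alpha_n/(1-\alpha_n)$. Thus
$$\|x_{n+1}-z\|=\|(1-\alpha_n)u_n+\alpha_nv\|\le(1-\alpha_n)\|x_n-z\|+\alpha_nc.$$
If $\|u_n\|<\varepsilon$, then $\|x_{n+1}-z\|\le\varepsilon+\alpha_n\|v\|\le c$. In both cases, $d_n=\max\{\|x_n-z\|-c,0\}$ satisfies $d_{n+1}\le(1-\alpha_n)d_n$. Hence $d_n\to0$, and the assertion follows because $\varepsilon$ is arbitrary. $\square$

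The right-hand side cannot be replaced by $0$, even for norms close to a Euclidean norm. Related examples for weighted values of stochastic games are due to Ziliotto [19].

**Example 2.** Let $\tau>0$ and give $E=C=\mathbb R^3$ the norm
$$\|\xi\|=(\xi_1^2+\xi_2^2+\xi_3^2)^{1/2}+\tau|\xi_2|+\tau|\xi_3|.$$
It is strictly convex, and hence uniformly convex. On $\mathbb R^2\times\{0\}$ define
$$A(a,b,0)=\{(-\tau|b^3-w|,\ b^3,\ w):w\in\mathbb R\}.$$
Take distinct points $y=(a,b,0)$ and $y'=(a',b',0)$, and elements of $Ay$ and $Ay'$ with parameters $w$ and $w'$. Let $(c_1,c_2,0)$ be the Euclidean unit vector in the direction of $y-y'$. The functional
$$f=\big(c_1,\ c_2+\tau\operatorname{sgn}(b-b'),\ \tau\operatorname{sgn}(w-w')\big)$$
has norm at most $1$, and $f(y-y')=\|y-y'\|$. Its value at the difference of the two chosen elements is at least
$$-\tau\big(|b^3-b'^3|+|w-w'|\big)+\tau|b^3-b'^3|+\tau|w-w'|=0.$$
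So $A$ is accretive. It is $m$-accretive, with
$$J_r\xi=(\xi_1+\tau|rb^3-\xi_3|,\ b,\ 0),\quad\text{where } b+rb^3=\xi_2.$$
For $x=(0,1,1)$ we get $J_tx=(\tau b,b,0)$ with $b+tb^3=1$. Hence $J_tx\to z=0$.

Put $\alpha_n=1/(n+1)$ and $r_n=(n+1)^3$ for even $n$, and put $\alpha_n=0$ and $r_n=n$ for odd $n$. These sequences satisfy the assumptions of Theorem 1. Writing $J_{r_n}x_n=(a_n,b_n,0)$, we have
$$b_{n+1}+r_{n+1}b_{n+1}^3=\alpha_n+(1-\alpha_n)b_n,\qquad a_{n+1}=(1-\alpha_n)a_n+\tau|r_{n+1}b_{n+1}^3-\alpha_n|.$$
By induction, $b_n\ge0$ and $b_n+r_nb_n^3\le1$. For even $n$ this gives $b_n\le\alpha_n$, so $b_{n+1}\le2\alpha_n$ and $r_{n+1}b_{n+1}^3\le8\alpha_n^2$. Therefore
$$a_{n+1}\ge(1-\alpha_n)a_n+\tau\alpha_n(1-8\alpha_n),$$
and this inequality is trivial for odd $n$. Since $\sum\alpha_n=\infty$, we obtain $\liminf a_n\ge\tau$. Thus $\liminf\|x_n-z\|\ge\tau$, while the bound in Theorem 1 is $\sigma(x-z)=4\tau$.

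## 4. MANN'S TYPE ITERATIVE SCHEME

From now on $E$ is uniformly convex. We prepare the main theorem with three lemmas, in which $D$ is a nonempty bounded closed convex subset of $E$. Part (ii) of the first lemma is used only in Theorem 10.

**Lemma 3** (Bruck [4]). (i) *There is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that*
$$\Big\|T\Big(\sum_i\lambda_iu_i\Big)-\sum_i\lambda_iTu_i\Big\|\le\omega\Big(\max_{i,j}\big(\|u_i-u_j\|-\|Tu_i-Tu_j\|\big)\Big)$$
*for every nonexpansive $T:D\to D$ and every finite convex combination $\sum\lambda_iu_i$ of points of $D$.*

(ii) *If $T:D\to D$ is nonexpansive and $M_k=\frac1k\sum_{i=0}^{k-1}T^i$, then $\sup_{u\in D}\|TM_ku-M_ku\|\to0$ as $k\to\infty$.*

By (i) and continuity, for every nonexpansive $T:D\to D$ and $\eta\ge0$,
$$\|Tu-u\|\le\eta+\omega(2\eta)\quad\text{for all } u\in\overline{\mathrm{co}}\{w\in D:\|Tw-w\|\le\eta\}. \tag{4.1}$$

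Let $T_0,T_1,\dots$ be nonexpansive mappings of $D$ into itself. Put $F=\bigcap_nF(T_n)$, and put $S_{n,m}=T_{m-1}\cdots T_n$ for $m>n$. Adapting a term of Miyadera and Kobayasi [15], we call $\{x_n\}\subset D$ an *almost-orbit* if
$$\varepsilon_n:=\sup_{m>n}\|x_m-S_{n,m}x_n\|\to0.$$
We call a family $\{u_j\}\subset D$ *almost fixed* along an ultrafilter $\mathcal V$ on its index set if
$$\lim_{j,\mathcal V}\|T_nu_j-u_j\|=0\quad\text{for each } n\in\mathbb N.$$
No uniformity in $n$ is required. By (4.1), the weak limit of an almost fixed family belongs to $F$.

For $q\in F$, let $\Phi(q)$ be the set of all functions on $D$ of the form
$$\varphi(y)=\lim_{j,\mathcal V}\|ty+(1-t)u_j-q\|, \tag{4.2}$$
where $t\in[0,1]$ and $\{u_j\}$ is almost fixed along $\mathcal V$. These functions are convex and $1$-Lipschitz. The next lemma extends Reich's argument [17] from fixed points to almost fixed families.

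**Lemma 4.** *Let $\{x_n\}$ be an almost-orbit, $q\in F$ and $\varphi\in\Phi(q)$. Then $\lim_n\varphi(x_n)$ exists, and*
$$\varphi(p)\le\lim_{n\to\infty}\varphi(x_n)\quad\text{for every } p\in\bigcap_{n}\overline{\mathrm{co}}\{x_m:m\ge n\}.$$

*Proof.* Let $\varphi$ be given by (4.2), and put $d_n=\lim_{j,\mathcal V}\|x_n-u_j\|$. Fix $m>n$ and write $S=S_{n,m}$. Nonexpansiveness gives
$$\|Su_j-u_j\|\le\sum_{i=n}^{m-1}\|T_iu_j-u_j\|,$$
so $Su_j-u_j\to0$ along $\mathcal V$. Hence
$$d_m-\varepsilon_n\le\lim_{j,\mathcal V}\|Sx_n-Su_j\|\le d_n. \tag{4.3}$$
It follows that $\limsup d_m\le\liminf d_n$, so $\{d_n\}$ has a limit $d$.

By Lemma 3(i) and $Sq=q$,
$$\begin{aligned}\|tSx_n+(1-t)Su_j-q\|&\le\|S(tx_n+(1-t)u_j)-Sq\|+\omega\big(\|x_n-u_j\|-\|Sx_n-Su_j\|\big)\\&\le\|tx_n+(1-t)u_j-q\|+\omega\big(\|x_n-u_j\|-\|Sx_n-Su_j\|\big).\end{aligned}$$
Along $\mathcal V$, the left-hand side tends to $\varphi(Sx_n)\ge\varphi(x_m)-\varepsilon_n$. Using (4.3), we get
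$$\varphi(x_m)\le\varphi(x_n)+\varepsilon_n+\omega(d_n-d_m+\varepsilon_n).$$
Therefore
$$\limsup_{m\to\infty}\varphi(x_m)\le\varphi(x_n)+\varepsilon_n+\omega(d_n-d+\varepsilon_n)$$
for every $n$. Taking the lower limit in $n$ shows that $\{\varphi(x_n)\}$ converges. Finally, $\varphi$ is convex and continuous, so $\varphi(p)\le\sup_{m\ge n}\varphi(x_m)$ for every $n$. $\square$

The following lemma takes the place of the smoothness assumption.

**Lemma 5.** *Let $\{w_i\}$ be almost fixed along $\mathcal U$, with weak limit $q$. Let $p\in F$ and suppose that*
$$\varphi(p)\le\lim_{i,\mathcal U}\varphi(w_i)\quad\text{for all }\varphi\in\Phi(q). \tag{4.4}$$
*Then $p=q$.*

*Proof.* For $k\ge1$, put
$$c_k=\lim_{i_1,\mathcal U}\cdots\lim_{i_k,\mathcal U}\Big\|\frac{w_{i_1}+\dots+w_{i_k}}{k}-q\Big\|.$$
We first show that
$$\|p-q\|\le c_k\quad\text{for all } k\ge2. \tag{4.5}$$
Fix $k\ge2$. For $0\le l\le k$, put
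$$g_l=\lim_{i_1,\mathcal U}\cdots\lim_{i_l,\mathcal U}\Big\|\frac{w_{i_1}+\dots+w_{i_l}+(k-l)p}{k}-q\Big\|.$$
Then $g_0=\|p-q\|$ and $g_k=c_k$. For $1\le l\le k$, consider the family
$$u_{(i_2,\dots,i_l)}=\frac{w_{i_2}+\dots+w_{i_l}+(k-l)p}{k-1},$$
which is the single point $p$ when $l=1$. Its members are convex combinations of $w_{i_2},\dots,w_{i_l}$ and $p$. For each $n$ we have $T_np=p$, and $\|T_nw_{i_h}-w_{i_h}\|\to0$ along $\mathcal U^{l-1}$ for $h=2,\dots,l$. By (4.1), the family is almost fixed along $\mathcal U^{l-1}$.

Let $\varphi\in\Phi(q)$ be the function (4.2) formed with this family and $t=1/k$, that is,
$$\varphi(y)=\lim_{i_2,\mathcal U}\cdots\lim_{i_l,\mathcal U}\Big\|\frac{y+w_{i_2}+\dots+w_{i_l}+(k-l)p}{k}-q\Big\|.$$
Then $\lim_{i_1,\mathcal U}\varphi(w_{i_1})=g_l$. After renaming the indices, we also see that $\varphi(p)=g_{l-1}$. So (4.4) gives $g_{l-1}\le g_l$ for $l=1,\dots,k$, which proves (4.5).

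Next, following Kakutani's argument, we show that
$$c_{2k}\le\big(1-\delta(1/2)\big)c_k\quad\text{for all } k\ge1. \tag{4.6}$$
Put
$$a=\frac{w_{i_1}+\dots+w_{i_k}}k-q,\qquad b=\frac{w_{i_{k+1}}+\dots+w_{i_{2k}}}k-q.$$
Along $\mathcal U^{2k}$, both $\|a\|$ and $\|b\|$ tend to $c_k$, and $\|(a+b)/2\|$ tends to $c_{2k}$. This settles the case $c_k=0$, so let $c_k>0$. Since $w_i-q$ tends weakly to $0$ along $\mathcal U$, weak lower semicontinuity of the norm, applied successively in $i_{2k},\dots,i_{k+1}$, gives
$$\lim_{i_{k+1},\mathcal U}\cdots\lim_{i_{2k},\mathcal U}\|a-b\|\ge\|a\|.$$
Hence the limit of $\|a-b\|$ along $\mathcal U^{2k}$ is at least $c_k$. Let $c_k<\rho<2c_k$. On a set belonging to $\mathcal U^{2k}$ we have $\|a\|,\|b\|\le\rho$ and $\|a-b\|\ge\rho/2$. By (2.1), $c_{2k}\le\rho(1-\delta(1/2))$. Letting $\rho\downarrow c_k$ proves (4.6).

By (4.6), $c_{2^m}\to0$ as $m\to\infty$. Together with (4.5), this yields $p=q$. $\square$

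These lemmas give a convergence principle for sequences of nonexpansive mappings.

**Theorem 6.** *Let $C$ be a closed convex subset of a uniformly convex Banach space, and let $T_0,T_1,\dots$ be nonexpansive mappings of $C$ into itself with a common fixed point. Suppose that $\{x_n\}\subset C$ satisfies*
$$\sum_{n=0}^\infty\|x_{n+1}-T_nx_n\|<\infty\quad\text{and}\quad\lim_{n\to\infty}\|x_n-T_kx_n\|=0\ \text{ for each } k\in\mathbb N.$$
*Then $\{x_n\}$ converges weakly to a common fixed point of $T_0,T_1,\dots$.*

*Proof.* Let $u$ be a common fixed point and put $e_n=x_{n+1}-T_nx_n$. Since $\|x_{n+1}-u\|\le\|x_n-u\|+\|e_n\|$, the sequence lies in $D=\{y\in C:\|y-u\|\le R\}$ for some $R>0$. This set is invariant under every $T_n$. By induction on $m$,
$$\|x_m-S_{n,m}x_n\|\le\sum_{i=n}^{m-1}\|e_i\|,$$
so $\{x_n\}$ is an almost-orbit. By assumption, it is also almost fixed along every free ultrafilter on $\mathbb N$.

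Let $p$ and $q$ be its weak limits along two free ultrafilters $\mathcal U'$ and $\mathcal U$. Then $p,q\in F$, and $p\in\overline{\mathrm{co}}\{x_m:m\ge n\}$ for every $n$. Lemma 4 gives
$$\varphi(p)\le\lim_{n\to\infty}\varphi(x_n)=\lim_{n,\mathcal U}\varphi(x_n)\quad\text{for all }\varphi\in\Phi(q).$$
By Lemma 5, $p=q$. Thus all free ultrafilters give the same weak limit, and $\{x_n\}$ converges weakly to it. $\square$

We come to the main result.

**Theorem 7.** *Let $E$ be a uniformly convex Banach space, let $A\subset E\times E$ be accretive with $A^{-1}0\ne\emptyset$, and let $C$ be a closed convex set satisfying (2.3). Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy*
$$\sum_{n=0}^\infty(1-\alpha_n)=\infty\quad\text{and}\quad\liminf_{n\to\infty}r_n>0.$$
*Let $\{x_n\}$ be a sequence in $C$ such that*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n+e_n,\quad n\in\mathbb N,$$
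*where $\sum\|e_n\|<\infty$. Then $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* Put $\beta_n=1-\alpha_n$, $y_n=J_{r_n}x_n$ and $T_n=\alpha_nI+\beta_nJ_{r_n}$. The $T_n$ are nonexpansive mappings of $C$ into itself. Since some $\beta_n$ is positive, $\bigcap_nF(T_n)=A^{-1}0$. Also $\|x_n-T_kx_n\|=\beta_k\|x_n-J_{r_k}x_n\|$. By Theorem 6, it is therefore enough to prove that
$$\lim_{n\to\infty}\|x_n-J_sx_n\|=0\quad\text{for each } s>0. \tag{4.7}$$

Let $u\in A^{-1}0$ and $\rho_n=\|x_n-u\|$. As before, $\rho_{n+1}\le\rho_n+\|e_n\|$, so $\rho_n\le R$ for some $R>0$. Let $0<\varepsilon\le2R$ and suppose that $\|x_n-y_n\|\ge\varepsilon$. Then $\rho_n\ge\varepsilon/2$, because $\|y_n-u\|\le\rho_n$. As in [11], (2.2) and (2.1) give
$$\|y_n-u\|\le\Big\|y_n-u+\frac{r_n}2A_{r_n}x_n\Big\|=\Big\|\frac{x_n+y_n}2-u\Big\|\le\rho_n-\frac\varepsilon2\,\delta\Big(\frac\varepsilon R\Big).$$
For such $n$, therefore,
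$$\rho_{n+1}\le\rho_n-\beta_n\frac\varepsilon2\,\delta\Big(\frac\varepsilon R\Big)+\|e_n\|.$$
Summing over $n$, we obtain
$$\sum\{\beta_n:\|x_n-y_n\|\ge\varepsilon\}<\infty\quad\text{for every }\varepsilon>0. \tag{4.8}$$
Since $\|x_n-y_n\|\le2R$, it follows that $\beta_n\|x_n-y_n\|\to0$. Hence $x_{n+1}-x_n\to0$.

Fix $s>0$, and put $h_n=\|x_n-J_sx_n\|$ and $r=\inf_nr_n>0$. Since $A_{r_n}x_n\in Ay_n$,
$$h_n\le2\|x_n-y_n\|+\|y_n-J_sy_n\|\le\Big(2+\frac sr\Big)\|x_n-y_n\|.$$
Given $\varepsilon>0$, let $B=\{n:h_n\ge\varepsilon\}$. By (4.8), $\sum_{n\in B}\beta_n<\infty$. Consequently $\mathbb N\setminus B$ is infinite, and
$$\sum_{n\in B}\|x_{n+1}-x_n\|\le\sum_{n\in B}(2R\beta_n+\|e_n\|)<\infty.$$
For large $n$, let $m=m(n)$ be the largest index less than $n$ which is not in $B$. Then $m(n)\to\infty$. As $I-J_s$ is $2$-Lipschitz,
$$h_n\le h_m+2\|x_n-x_m\|\le\varepsilon+2\|x_{m+1}-x_m\|+2\sum_{i\in B,\ i>m}\|x_{i+1}-x_i\|.$$
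Thus $\limsup h_n\le\varepsilon$, and (4.7) is proved. $\square$

The condition $\sum(1-\alpha_n)=\infty$ cannot be weakened. For $A=I$ and $e_n=0$ we have $x_{n+1}=\big(1-\beta_n\frac{r_n}{1+r_n}\big)x_n$, and the limit is nonzero if $x_0\ne0$ and $\sum\beta_n<\infty$.

Here is a space covered by Theorem 7 but by none of the earlier hypotheses. Give $X=\mathbb R\times\ell^2$ the uniformly convex norm $(s^2+\|w\|_2^2)^{1/2}+\|w\|_2$. This norm is not Gâteaux differentiable at $(1,0)$. The functionals $(s,w)\mapsto s+w_n$ have norm one and converge weakly, but not strongly, to a functional of norm one. Hence $X^*$ lacks the Kadec–Klee property. The $\ell^2$-sum of $X$ and $L^4[0,1]$ is uniformly convex and inherits both defects. It also fails Opial's condition, because $L^4[0,1]$ does [16].

Taking $C=E$, $\alpha_n=0$ and $e_n=0$ in Theorem 7 gives the following result for (1.1).

**Corollary 8.** *Let $A$ be an $m$-accretive operator with a zero in a uniformly convex Banach space. If $\liminf r_n>0$, then every sequence generated by (1.1) converges weakly to a zero of $A$.*

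Theorem 6 also applies to Mann's original iteration.

**Corollary 9.** *Let $C$ be a closed convex subset of a uniformly convex Banach space and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$. Then, for every $x_0\in C$, the sequence defined by $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges weakly to a fixed point of $T$.*

*Proof.* Under these hypotheses, $\|x_n-Tx_n\|\to0$ by Groetsch [7]. Apply Theorem 6 with $T_n=\alpha_nI+(1-\alpha_n)T$. $\square$

Finally, Lemmas 4 and 5 yield the nonlinear ergodic theorem without smoothness.

**Theorem 10.** *Let $C$ be a closed convex subset of a uniformly convex Banach space, let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $x\in C$. Then there is $q\in F(T)$ such that*
$$z_{k,n}=\frac1k\sum_{i=0}^{k-1}T^{n+i}x$$
*converges weakly to $q$ as $k\to\infty$, uniformly in $n\in\mathbb N$.*

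*Proof.* Let $D$ be the intersection of $C$ with a closed ball which contains $x$ and is centered at a fixed point. Take $T_n=T$ for all $n$. For $m>n$, Lemma 3(i) applied to $T^{m-n}$ gives
$$\|T^{m-n}z_{k,n}-z_{k,m}\|\le\omega\Big(\max_{0\le i,j<k}\big(\|T^{n+i}x-T^{n+j}x\|-\|T^{m+i}x-T^{m+j}x\|\big)\Big).$$
Each sequence $\{\|T^{n+i}x-T^{n+j}x\|\}_n$ is nonincreasing and hence convergent. So $\{z_{k,n}\}_n$ is an almost-orbit for each fixed $k$.

Let $\mathcal U$ be a free ultrafilter on the positive integers. By Lemma 3(ii), the family $\{z_{k,n}\}$, indexed by the pairs $(k,n)$, is almost fixed along $\mathcal U^2$. Let $q\in F(T)$ be its weak limit. Since $D$ is weakly sequentially compact, it suffices to prove the following: if $k_l\to\infty$, $n_l\in\mathbb N$ and $z_{k_l,n_l}$ converges weakly to $p$, then $p=q$.

By Lemma 3(ii) and (4.1), $p\in F(T)$. Fix $k\geq1$ and $N\in\mathbb N$. The point
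$$\frac1{k_l}\sum_{i=0}^{k_l-1}z_{k,\,n_l+N+i}=\frac1k\sum_{j=0}^{k-1}z_{k_l,\,n_l+N+j}$$
lies in the convex hull of $\{z_{k,m}:m\ge N\}$. Its distance from $z_{k_l,n_l}$ is at most $(N+k)\operatorname{diam}(D)/k_l$, which tends to $0$. Hence $p\in\overline{\mathrm{co}}\{z_{k,m}:m\ge N\}$ for all $k$ and $N$.

Let $\varphi\in\Phi(q)$. By Lemma 4, $\varphi(p)\le\lim_n\varphi(z_{k,n})$ for every $k$. Therefore
$$\varphi(p)\le\lim_{k,\mathcal U}\lim_{n,\mathcal U}\varphi(z_{k,n}).$$
Lemma 5, applied with the ultrafilter $\mathcal U^2$, gives $p=q$. $\square$
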